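# Optimal Compensation of Disturbances and Noise with Unknown Statistics for Linear Time-Invariant Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the limiting accuracy of simultaneous noise and disturbance compensation for a controllable single-input linear plant whose whole state is measured with noise. The parametric uncertainty and the disturbance are matched, and the disturbance is any bounded signal independent of the noise. The noise is stationary, zero-mean, β-mixing and bounded together with its derivative. Its distribution is unknown. We define a filtering error $J^*$ and construct one randomized algorithm whose long-run mean-square error is at most $J^*$. The algorithm uses a growing gain and knows only the nominal model and a crude bound on the uncertainties. If the second derivative of the noise is also bounded, no causal controller can guarantee an accuracy better than $J^*$ as the disturbance bound grows, even if it knows the parameters and the noise distribution. Examples show that noise of full rank can be compensated completely, and that noise estimators decoupled from the disturbance are not optimal in general.

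## 1. INTRODUCTION

A disturbance compensator infers the disturbance from measurements and applies the opposite signal. When the measurements are noisy, it also treats part of the noise as a disturbance and injects that part into the plant. The basic question is how much of this error can be avoided when no sensor is clean.

The auxiliary loop method of Tsykunov, as described in (Furtat, 2016), requires the noise to have smaller dimension than the state. The algorithm of (Furtat, 2016) admits noise in every sensor. It removes all noise components but one, and the remaining component determines the accuracy. The designer is therefore advised to select the least noisy sensor, which requires prior knowledge of the noise. Nonlinear plants are treated in (Furtat, 2018), and high-frequency noise in (Furtat et al., 2020). These results bound the errors of particular algorithms and leave the best possible accuracy open.

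Related questions arise in filtering. The unbiased filter of (Kitanidis, 1987) is decoupled from an unknown input but needs the noise covariances, whose identification is itself obstructed by unknown inputs (Kong et al., 2022). Adaptive cancellers (Widrow et al., 1975, Griffiths and Jim, 1982) learn to predict noise from a reference signal that contains noise only. Universal filters for arbitrary signals exist when the noise channel is known and memoryless (Weissman et al., 2007). Minimax denoising for uncertain discrete memoryless channels is studied in (Gemelos et al., 2006).

In this paper we solve the problem of (Furtat, 2016) for a long-run mean-square criterion. The noise is bounded with its derivative, stationary, zero-mean, β-mixing and independent of the disturbance. It may be non-Gaussian and arbitrarily correlated across sensors, and no mixing rate is assumed. There are three main results.

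1. One algorithm attains an accuracy $J^*$, given by formula (8), without knowing the noise distribution or the uncertain parameters. It needs a bound on the uncertainties, but $J^*$ does not depend on this bound.
2. If the noise has a bounded second derivative, $J^*$ is the minimax accuracy over all causal controllers in the limit of a large disturbance bound. In this limit, knowledge of the noise distribution and of the parameters gives no advantage.
3. The value $J^*$ can be zero while every estimator driven only by the disturbance-free reference signal has a positive error. Thus the decoupling principle behind the compensators and cancellers above does not always give the optimum.

The main difficulty is that the controller never observes its true error. The disturbance may imitate noise, so a good fit to the data need not mean good compensation.

Section 2 states the problem. Section 3 constructs the noise estimator. Section 4 gives the control law and the theorems. Section 5 contains examples, and Section 6 concludes. The proofs are in Appendices A–C.

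## 2. PROBLEM FORMULATION

Consider the plant

$$\dot x=Ax+B(u+f),\qquad z=x+\xi, \tag{1}$$

$$f=c^Tx+c_0u+\varphi(t). \tag{2}$$

Here $x\in\mathbb R^n$, $n\ge2$, is the state, $u\in\mathbb R$ is the control, $z$ is the measurement, $\xi$ is the noise and $\varphi$ is the external disturbance. The pair $(A,B)$ is known and controllable, with $|B|=1$. The constants $c$ and $c_0$ are unknown. Put $A_c=A+Bc^T$ and $\kappa=1+c_0$. Neither $A$ nor $A_c$ has to be Hurwitz.

**Assumption 1.** The initial state and the measurable function $\varphi$ are deterministic, and the paths of $\xi$ are absolutely continuous. A number $K\ge1$ is known such that $K^{-1}\le\kappa\le K$ and $|c|,|x(0)|,|\varphi|,|\xi|,|\dot\xi|\le K$.

Random disturbances independent of the noise and of the controller's randomization are covered by conditioning.

**Assumption 2.** The process $\xi(t)$, $t\in\mathbb R$, is strictly stationary, has zero mean and is β-mixing. That is, with $\mathcal F_t=\sigma(\xi(t'),\,t'\le t)$,

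$$\beta(t)=\mathsf E\sup_{E\in\sigma(\xi(t'),\,t'\ge t)}|\mathsf P(E\mid\mathcal F_0)-\mathsf P(E)|\to0\quad\text{as }t\to\infty .$$

The measurement satisfies

$$\dot z=A_cz+\kappa Bu+g,\qquad g=\dot\xi-A_c\xi+B\varphi. \tag{3}$$

A *controller* is a causal rule that computes a locally integrable $u$ from $z$ and an independent random seed. We require that, for locally bounded $g$, the closed loop (3) have a unique solution depending measurably and causally on $z(0)$, $g$ and the seed. The accuracy is

$$J=\limsup_{T\to\infty}\frac1T\,\mathsf E\int_0^T|x(t)|^2dt. \tag{4}$$

The goal is to find the smallest value of $J$ that can be guaranteed however large the disturbance bound is, and to attain it knowing only $A$, $B$ and $K$. We call the case $J=0$ *complete compensation*.

We write $\langle a,b\rangle_L=L^{-1}\int_0^Lab\,dt$, $\|a\|_L^2=\langle a,a\rangle_L$ and $p=d/dt$.

## 3. NOISE COMPENSATION ALGORITHM

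### 3.1 The signal to be estimated

Let the rows of $B^\perp$ be an orthonormal basis of the orthogonal complement of $B$. The parity signal (Chow and Willsky, 1984)

$$r=B^\perp(\dot z-Az)=B^\perp(\dot\xi-A\xi) \tag{5}$$

depends only on the noise. Its integrals can be computed without differentiating $z$. Let $\mathcal R_t$ be the σ-algebra generated by these integrals up to time $t$.

Put $\bar x=B^\perp x$, $A_1=B^\perp A(B^\perp)^T$ and $A_2=B^\perp AB$. The pair $(A_1,A_2)$ is controllable, so the equation

$$A_1^TP+PA_1-PA_2A_2^TP+I=0$$

has a solution $P>0$ for which $F=A_1-A_2A_2^TP$ is Hurwitz. As in the optimal choice of a sliding surface (Utkin, 1992), define $C=B^T+A_2^TPB^\perp$. Then $CB=1$, and $(\bar x,Cx)$ are coordinates in $\mathbb R^n$. Every function $x$ with $B^\perp(\dot x-Ax)=0$ satisfies

$$\dot{\bar x}=F\bar x+A_2Cx, \tag{6}$$

$$\frac d{dt}\,\bar x^TP\bar x=(Cx)^2-|x|^2. \tag{7}$$

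Denote $\nu=C\xi$. If the control makes $Cz$ follow a signal $v$, then $Cx$ follows $v-\nu$. By (7), $v$ should be a mean-square estimate of $\nu$. From now on we choose the units of the signals so that $|\nu|\le1$.

Introduce a fictitious sensor $dY=\nu\,dt+\sigma\,dW$, where $W$ is an independent Wiener process. Let $\mathcal Y_0^\sigma$ be generated by the increments of $Y$ on $(-\infty,0]$. Define

$$M(\sigma)=\mathsf E\,\mathrm{Var}\big(\nu(0)\mid\mathcal R_0\vee\mathcal Y_0^\sigma\big),\qquad J^*=\lim_{\sigma\to\infty}M(\sigma). \tag{8}$$

The limit exists because $M$ is nondecreasing. It depends only on $A$, $B$ and the noise distribution. The fictitious sensor cannot be omitted from (8), although its quality tends to zero (see Example 2).

An *estimator* on $[0,L]$ is a measurable function $a(t,r)$ that depends on $r$ only through its restriction to $[0,t]$. For $\varepsilon>0$ put

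$$J(\varepsilon)=\liminf_{L\to\infty}\ \inf\ \mathsf E\min_{i\le N}\|\nu-a^i\|_L^2 .$$

Here $L$ is an integer, and the infimum is over lists of $N\le e^{\varepsilon L}$ estimators.

**Lemma 1.** $J(\varepsilon)$ increases to $J^*$ as $\varepsilon\downarrow0$.

The algorithm must therefore do as well as the best member of a subexponential list, without observing $\nu$.

### 3.2 The training signal

Consider an interval of length $k$, called a *round*, and count time from its beginning. Let $\mathcal H=L^2[0,k]$ with the inner product $\langle\cdot,\cdot\rangle_k$. The solutions of $\det(pI-A_c)e=0$ form an $n$-dimensional subspace of $\mathcal H$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. It depends continuously on $c$ and annihilates every function $Ce^{A_ct}x_0$. Hence

$$\Pi\Big[Cz-\kappa\int_0^tCe^{A_c(t-t')}Bu\,dt'\Big]=\Pi\nu+d,\qquad d=\Pi\int_0^tCe^{A_c(t-t')}B\varphi\,dt'. \tag{9}$$

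The function $d$ is deterministic, and $\|d\|_k\le D$ for a known constant $D=D(k)\ge1$. In round $j$ the algorithm evaluates the left side of (9) with estimated parameters. It obtains

$$y_j=\Pi\nu_j+d_j+e_j, \tag{10}$$

where $e_j$ is caused by the parameter error. The subscript $j$ denotes restriction to round $j$.

### 3.3 Designs

Choose a rational $\gamma\in(0,1)$, positive integers $k_0$ and $\ell$, and a step $h\in\{1/2,1/4,\dots\}$. A *block* of length $L=\ell k$ consists of $\ell$ rounds. Each round consists of $m=\lceil4n/\gamma^2\rceil$ *cells* of length $k_0$, so $k=mk_0$.

On each grid interval of length $h$, round the mean of $r$ componentwise to a multiple of $h$. The results are the letters of a word $R$. Since $r$ has a known bound, $R$ belongs to a known finite set.

Choose a strictly positive rational distribution $\pi$ on this set. Choose also a list $b^1,\dots,b^N$ of step estimators. On each grid interval, $b^i$ takes a rational value in $[-1,1]$ determined by the preceding letters. Center these estimators:

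$$a^i(t)=b^i(t)-\mathsf E_\pi\big[b^i(t)\mid\text{letters preceding the cell that contains }t\big]. \tag{11}$$

Then $|a^i|\le2$. Put

$$\alpha=\frac{\gamma^2}{8D^2},\qquad\sigma^2=\frac{32D}{\alpha\gamma},\qquad\Gamma=4D+12,\qquad\eta=\frac{\gamma}{\Gamma^2+8\sigma^2}.$$

We call these choices a *design* if

$$\log N\le\gamma\eta\ell,\qquad12DNe^{-\alpha\ell}\le\gamma,\qquad\ell\ge\sigma^2. \tag{12}$$

There are countably many designs.

Let $W_1,\dots,W_\ell$ be independent standard Gaussian vectors in the subspace $\mathcal H_0\subset\mathcal H$ of grid step functions. The noise estimate in round $j$ is

$$v_j=\sum_iw_{ij}a^i_j,\qquad w_{ij}\propto\exp\Big\{\eta\sum_{l<j}\big(2\langle a^i_l,y_l+\sigma W_l\rangle_k-\|a^i_l\|_k^2\big)\Big\}, \tag{13}$$

where $\sum_iw_{ij}=1$. This is an exponential weights rule (Cesa-Bianchi and Lugosi, 2006). Centering makes each $a^i$ nearly orthogonal to any fixed disturbance. The added noise $\sigma W_l$ prevents the weights from restoring the correlation. The use of added noise to limit selection bias comes from adaptive data analysis (Dwork et al., 2015, Russo and Zou, 2016).

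For $|a|\le2$ define the true and observed gains

$$G(a)=\|\nu\|_L^2-\|\nu-a\|_L^2\in[-8,1],\qquad\hat G(a)=\frac1\ell\sum_j\big(2\langle a_j,y_j\rangle_k-\|a_j\|_k^2\big).$$

Let $S=\mathsf E\max_iG(a^i)$. Let the *score* $\hat S$ be $\max_i\hat G(a^i)$ clipped to $[-8,1]$. Let $\tau$ be the total variation distance between $\pi$ and the law of $R$.

**Lemma 2.** Fix a design, and let $(R,\nu)$ have any joint law with $|\nu|\le1$. Suppose that (10) holds with deterministic $d_j$, $\|d_j\|_k\le D$ and $\|e_j\|_k\le\gamma$. Suppose that each $W_j$ is independent of $(R,\nu,e_1,\dots,e_j,W_1,\dots,W_{j-1})$. Then

$$\mathsf EG(v)\ge S-26(\gamma+\tau). \tag{14}$$

If all $e_j$ are zero, then also $|\mathsf E\hat S-S|\le8\gamma+9\tau$.

**Lemma 3.** Under Assumptions 1 and 2, for every rational $\gamma\in(0,1)$ there is a design with this $\gamma$ such that $\tau\le\gamma$ and $S\ge\mathsf E\nu(0)^2-J^*-8\gamma$.

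## 4. DISTURBANCE COMPENSATION ALGORITHM

Enumerate the designs, and mark the quantities of the $i$th design by a subscript $i$. Divide time into epochs $s=1,2,\dots$. In epoch $s$ use the control law

$$u=-\lambda_s(Cz-v). \tag{15}$$

The signal $v$ is formed in three steps.

*Step 1: identification.* On $n_s$ consecutive unit intervals $[t_l,t_l+1]$, set $v=\varsigma_l$, where the $\varsigma_l$ are independent symmetric random signs. Such probes are a standard tool under arbitrary bounded noise (Granichin and Polyak, 2003). Compute

$$U(t)=\frac1{n_s}\sum_l\varsigma_l\int_{t_l}^{t_l+t}u\,dt',\qquad0\le t\le1.$$

Let $x^*$ be the solution of (6) with $Cx^*\equiv1$ and $\bar x^*(0)=0$. Fit $U$ in $L^2[0,1]$ by the function

$$\kappa^{-1}\Big(1-(CA+c^T)\int_0^tx^*dt'\Big), \tag{16}$$

minimizing over the parameter set of Assumption 1. Use the resulting estimates in (9) for the rest of the epoch.

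*Step 2: selection.* Set $v=0$. Observe $n_s$ windows of length $\max_{i\le s}L_i$, each followed by a pause of length $s$. For each design $i\le s$, treat the initial part of every window as a block. Compute the mean score $\bar S_i$, and the total variation distance $\hat\tau_i$ between $\pi_i$ and the empirical distribution of the words. Select the first index that maximizes

$$\bar S_i-40(\gamma_i+\hat\tau_i). \tag{17}$$

*Step 3: compensation.* Apply (13) with the selected design on consecutive blocks, for a total time $T_s$. Restart the weights and draw fresh Gaussian vectors in each block.

The deterministic sequences $\lambda_s$, $n_s$ and $T_s$ are chosen in Appendix C.

**Theorem 1.** The sequences $\lambda_s$, $n_s$, $T_s$ can be chosen from $A$, $B$ and $K$ alone so that the following holds. For all parameters, initial states, disturbances and noise distributions satisfying Assumptions 1 and 2, the state of the closed-loop system is bounded and

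$$J\le J^*.$$

**Theorem 2.** Fix parameters and a noise distribution as in Assumptions 1 and 2, and suppose that $\dot\xi$ is Lipschitz with a deterministic constant. For every $\gamma>0$ there is a number $K'$ with the following property. For every controller, including one that knows the parameters, the noise distribution and $K'$, there are deterministic $x(0)$ and $\varphi$ with $|x(0)|,|\varphi|\le K'$ such that

$$J\ge J^*-\gamma.$$

Theorems 1 and 2 are proved in Appendices C and A respectively. Together they give the following result.

**Corollary 1.** Under the conditions of Theorem 2,

$$\lim_{K'\to\infty}\ \inf_{\text{controllers}}\ \sup_{|x(0)|,|\varphi|\le K'}J=J^*.$$

Complete compensation is possible for every disturbance bound if and only if $J^*=0$.

The next corollary, proved in Appendix C, gives bounds that are easier to evaluate.

**Corollary 2.** Under Assumptions 1 and 2, $J_-\le J^*\le J_+$, where

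$$J_+=\mathsf E\,\mathrm{Var}(\nu(0)\mid\mathcal R_0),\qquad J_-=\lim_{T\to\infty}\mathsf E\,\mathrm{Var}(\nu(0)\mid\mathcal R_0\vee\mathcal F_{-T}).$$

Further, let $H$ be any row such that $HB=1$ and the polynomial $H\,\mathrm{adj}(pI-A)B$ is Hurwitz. Put $\Phi_H(p)=\mathrm{adj}(pI-A)B\,/\,(H\,\mathrm{adj}(pI-A)B)$. Then

$$J^*\le\mathsf E|\Phi_H(p)H\xi|^2\le\|\Phi_H\|_\infty^2\,\mathsf E(H\xi)^2. \tag{18}$$

**Remark 1.** Let $H$ select one sensor. Then the middle term of (18) is the mean-square error of the limiting closed loop (A.17), (A.18) of (Furtat, 2016) built on that sensor. So the new algorithm is at least as accurate as the best such choice, without being told which it is. It compensates the noise completely whenever some unknown combination $Hz$ of the above type is noise-free.

**Remark 2.** The paper (Furtat, 2016) also assumes that $\dot\varphi$ is bounded. Theorem 1 does not need this. Theorem 2 holds with the additional restriction $|\dot\varphi|\le K'$ if $\ddot\xi$ is also Lipschitz with a deterministic constant (see Appendix A).

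**Remark 3.** Mixing cannot simply be removed from Theorem 1. Let $\xi$ be a nonzero harmonic solution of $B^\perp(\dot\xi-A\xi)=0$ with a uniformly distributed phase. Lemma 1 does not use mixing, and finite lists of phases give $J^*=0$. Choose $x(0)$ and $\varphi$ so that the uncontrolled motion is an independent copy $\xi'$ of $\xi$. Exchanging $\xi$ and $\xi'$ preserves $z$ and $u$, but changes $x$ by $\xi-\xi'$. Hence no controller has $J=0$ for all such disturbances.

## 5. EXAMPLES

**Example 1: complete compensation of noise of full rank.** Let $n\ge3$ and let all entries of $B$ be nonzero. This includes the plant simulated in (Furtat, 2016), where $B$ is proportional to $[1\ 1\ 3]^T$.

Let $\theta_1,\dots,\theta_n$ be independent stationary signals that switch between $\pm1$ at Poisson times. Put $\xi_i=\chi_i*\theta_i$. Here each kernel $\chi_i$ is smooth on $[0,\infty)$, has compact support, and satisfies $\chi_i(0)=0\ne\dot\chi_i(0)$. This noise meets the conditions of both theorems.

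When $\theta_i$ switches, $\dot r$ jumps by $\pm2\dot\chi_i(0)B^\perp E_i$, where $E_i$ is the $i$th coordinate vector. The vectors $B^\perp E_i$ are pairwise linearly independent, and almost surely no two switches coincide. Each jump therefore identifies the sensor and the new value of $\theta_i$. Thus $\mathcal R_0$ determines $\xi(0)$, and $J^*=0$. By Theorem 1 the algorithm achieves $J=0$, knowing neither the kernels nor the switching rates.

In contrast, the spectral density of $\xi$ is nonsingular almost everywhere. The row $C$ is not in the row space of $B^\perp(\mathrm i\omega I-A)$, because $F$ is Hurwitz. So the best linear estimate of $\nu$ from $r$ has a positive error.

**Example 2: decoupling is not optimal.** Take any plant (1). Let $Z(t)$ be the stationary Markov chain on the integers modulo 4 that moves from $Z$ to $Z+1$ at unit rate. This chain is a known example of filter instability (Baxendale et al., 2004). Put

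$$\xi=\zeta+b\,\big(\chi_1*(-1)^Z\big),\qquad\zeta=\mathrm{adj}(pI-A)B\,\big(\chi_0*\cos(\pi Z/2)\big).$$

Here $B^\perp b\ne0$, the kernel $\chi_1$ is as in Example 1, and $\chi_0\ne0$ is smooth with compact support in $(0,1)$. The conditions of both theorems again hold.

The term $\zeta$ does not contribute to $r$, while $r$ reveals every jump of $Z$. Take four estimators, one for each value of $Z(0)$. One of them equals $\nu$ after a fixed transient, so $J^*=0$ by Lemma 1.

The substitution $Z\to Z+2$ preserves $r$ and the law of $Z$, but reverses $\zeta$. Hence $J_+=\mathsf E(C\zeta)^2>0$. Every estimate of $\nu$ formed causally from the parity signal alone, linear or nonlinear, has error at least $J_+$. Nevertheless the algorithm of Section 4 achieves $J=0$.

## 6. CONCLUSIONS

For bounded, stationary, zero-mean, β-mixing noise with two bounded derivatives, formula (8) gives the exact limit of mean-square compensation under large matched disturbances independent of the noise. One algorithm attains this limit without knowing the noise distribution or the uncertain parameters.

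The result concerns attainability. The algorithm enumerates designs, its gain grows without bound, and no bound on the control or rate of convergence is claimed. Efficient algorithms for narrower classes of noise can now be compared with the exact optimum.

## APPENDIX A

We use the following consequence of the data processing inequality for the relative entropy $\mathrm{KL}$. For any event $E$,

$$\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2. \tag{A.1}$$

**Lemma A.** Let $\varepsilon,\gamma\in(0,1)$. Suppose that for every large integer $L$ we have a random element $Y$, a nonrandom law $\mathsf Q$, and a measurable family of estimators $a^y$ such that $\mathrm{KL}(\mathsf P_{Y\mid\xi}\|\mathsf Q)\le\gamma\varepsilon L/4$ almost surely. Then

$$J(\varepsilon)\le\gamma+\liminf_{L\to\infty}\mathsf E\min\{1,\|\nu-a^Y\|_L^2\}.$$

**Proof.** Put $\phi(\xi,y)=\min\{1,\|\nu-a^y\|_L^2\}$ and $\bar\phi=\mathsf E[\phi(\xi,Y)\mid\xi]$. Let $E_\xi=\{y:\phi(\xi,y)\le\bar\phi+\gamma\}$. Markov's inequality gives $\mathsf P_{Y\mid\xi}(E_\xi)\ge\gamma/2$. By (A.1), $\mathsf Q(E_\xi)\ge4^{-1/\gamma}e^{-\varepsilon L/2}$.

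Draw $\lfloor e^{\varepsilon L}\rfloor-1$ independent values $y$ from $\mathsf Q$, independently of $\xi$. Form a list from the corresponding estimators and the zero estimator, whose error is at most 1. The probability that all draws miss $E_\xi$ tends to zero uniformly in $\xi$. The expected error of the best member is therefore at most $\mathsf E\bar\phi+\gamma+o(1)$. Some deterministic list does at least as well. ∎

**Proof of Lemma 1.** Clearly $J(\varepsilon)$ is nonincreasing in $\varepsilon$.

Let $Y$ be the fictitious observation in (8). Let $a^Y(t)$ be the conditional mean of $\nu(t)$ given $r$ and the increments of $Y$ on $[0,t]$. By stationarity and martingale convergence, its mean-square error decreases to $M(\sigma)$ as $t\to\infty$. By the Cameron–Martin formula, the conditional law of $Y$ on $[0,L]$ has relative entropy at most $L/(2\sigma^2)$ with respect to the law of $\sigma W$. For large $\sigma$, Lemma A gives $J(\varepsilon)\le M(\sigma)+\gamma\le J^*+\gamma$. Hence $J(\varepsilon)\le J^*$.

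For the converse we use a mixture filter, as in (No and Weissman, 2013). Take any list and clip its members to $[-1,1]$, which does not increase their errors. Put

$$\Lambda^i_t=\exp\Big\{\sigma^{-2}\int_0^ta^idY-\tfrac12\sigma^{-2}\int_0^t(a^i)^2dt'\Big\},\qquad\Lambda=\frac1N\sum_i\Lambda^i,\qquad a=\frac{\sum_ia^i\Lambda^i}{\sum_i\Lambda^i}.$$

Then $d\Lambda=\sigma^{-2}\Lambda a\,dY$, so Itô's formula gives $\mathsf E\log\Lambda_L=L\,\mathsf EG(a)/(2\sigma^2)$.

Let $i^*$ maximize $G(a^i)$. This index is a function of $\xi$ alone. Since $\Lambda_L\ge\Lambda^{i^*}_L/N$ and $W$ is independent of $\xi$, we get $\mathsf E\log\Lambda_L\ge L\,\mathsf EG(a^{i^*})/(2\sigma^2)-\log N$. Therefore

$$M(\sigma)\le\mathsf E\|\nu-a\|_L^2\le\mathsf E\min_i\|\nu-a^i\|_L^2+2\sigma^2\varepsilon .$$

Thus $M(\sigma)\le J(\varepsilon)+2\sigma^2\varepsilon$. Let $\varepsilon\to0$ and then $\sigma\to\infty$. ∎

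**Proof of Theorem 2.** We may assume $\gamma<1$. In (3) we have

$$g=(B^\perp)^Tr+Bq,\qquad q=\psi+\varphi,\qquad\psi=B^T(\dot\xi-A_c\xi).$$

Let $Y$ consist of $z(0)$, the restriction of $q$ to $[0,L]$, and the seed. For each fixed value of $Y$, the signal $Cz$ is a causal function of $r$. So it is an estimator $a^Y$, and $Cx=a^Y-\nu$. We construct a bounded random disturbance for which $Y$ carries little information about $\xi$.

Let $h_{jl}$ be the Haar functions on $[0,\infty)$, normalized to have supremum norm 1. Level $j=0$ consists of the indicators of unit intervals. Level $j$ has at most $2^jL$ functions supported in $[0,L]$, and their supports are disjoint. Since $\psi$ is bounded and Lipschitz, its coefficients at level $j$ are bounded by $K_12^{-j}$ for a deterministic constant $K_1$.

Put

$$\varphi=\sigma\sum_{j\ge0}2^{-j/4}\sum_l\theta_{jl}h_{jl},$$

where the $\theta_{jl}$ are independent with density $\rho(\theta)=\frac32(1-|\theta|)_+^2$. Then $|\varphi|\le7\sigma$. Given $\xi$, the coefficients of $q$ divided by $\sigma2^{-j/4}$ are independent. Their densities are $\rho(\cdot-\delta)$, with shifts $|\delta|\le\delta_j=K_12^{-3j/4}/\sigma$. Take $\sigma\ge K_1$.

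As a reference density use $\rho_j(\theta)=(1+\delta_j)^{-1}\rho(\theta/(1+\delta_j))$. It is supported in $[-2,2]$ and satisfies

$$\rho(\cdot-\delta)\le8\rho_j,\qquad\big|\sqrt{\rho(\cdot-\delta)}-\sqrt{\rho_j}\big|\le\mathrm{const}\cdot\delta_j .$$

Consequently,

$$\mathrm{KL}(\rho(\cdot-\delta)\|\rho_j)\le\int\frac{(\rho(\cdot-\delta)-\rho_j)^2}{\rho_j}\le(1+\sqrt8)^2\int\big(\sqrt{\rho(\cdot-\delta)}-\sqrt{\rho_j}\big)^2\le\mathrm{const}\cdot\delta_j^2 .$$

The sum over all coefficients is at most $K_2L/\sigma^2$, because $\sum_j2^j2^{-3j/2}<\infty$.

Take $x(0)$ independent and uniform on the unit ball. As the reference law of $z(0)$ take the uniform law on the ball of radius $1+K$. The seed keeps its own law. The product $\mathsf Q$ of the reference laws satisfies

$$\mathrm{KL}(\mathsf P_{Y\mid\xi}\|\mathsf Q)\le K_2L/\sigma^2+n\log(1+K).$$

Choose $\varepsilon\in(0,1)$ with $J(\varepsilon)\ge J^*-\gamma/3$. Then choose $\sigma$ so large that Lemma A applies with $\gamma/3$. These choices do not depend on the controller. We obtain

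$$\liminf_{L\to\infty}\mathsf E\min\{1,\|Cx\|_L^2\}\ge J^*-2\gamma/3 .$$

This expectation includes averaging over $x(0)$ and $\varphi$. The integrand is bounded, so the reverse Fatou lemma gives a deterministic pair $(x(0),\varphi)$ with $\limsup_L\mathsf E\|Cx\|_L^2\ge J^*-\gamma$.

Finally, integrate (7) over $[0,t]$ and average over $t\in[L,L+\sqrt L]$. This gives

$$\int_0^L(Cx)^2dt\le\Big(1+\frac{|P|}{\sqrt L}\Big)\int_0^{L+\sqrt L}|x|^2dt .$$

Hence $J\ge J^*-\gamma$. ∎

For Remark 2, use the random series above as $\dot\varphi+\varphi$, and take $\varphi(0)$ uniform on $[-1,1]$. The function $q$ is determined by $q(0)$ and $\dot q+q$. The first adds a constant to the relative entropy. The second is treated as above, with $\dot\psi+\psi$ in place of $\psi$.

## APPENDIX B

**Proof of Lemma 2.** Suppose first that $\tau=0$. Define

$$\Delta(a)=\Big|\frac1\ell\sum_j\langle a_j,d_j\rangle_k\Big|+\frac1\ell\sum_j\|(I-\Pi)a_j\|_k .$$

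For $|a|\le2$ we have $\Delta(a)\le4D$, and (10) gives

$$|\hat G(a)-G(a)|\le2\Delta(a)+4\gamma. \tag{B.1}$$

The term $4\gamma$ is absent if all $e_j$ are zero.

*A tail bound.* Let $a$ be a causal step function of $R$ with $|a|\le2$. Suppose that $a(t)$ has zero conditional mean given the letters preceding its cell. We claim that

$$\mathsf P(\Delta(a)>3\gamma)\le3e^{-\alpha\ell}. \tag{B.2}$$

The terms $\langle a_j,d_j\rangle_k$ are martingale differences bounded by $2D$. By the Azuma–Hoeffding inequality, the first term of $\Delta$ exceeds $\gamma$ with probability at most $2e^{-\alpha\ell}$.

For a unit vector $e\in\mathcal H$, the product $\langle a_j,e\rangle_k$ is a sum of $m$ martingale differences, one for each cell. The square of each is at most $(4/m)\,k^{-1}\int_{\rm cell}e^2$. So the conditional second moment of $\langle a_j,e\rangle_k$, given the letters of earlier rounds, is at most $4/m$. Since $I-\Pi$ has rank $n$, the conditional mean of $\|(I-\Pi)a_j\|_k$ is at most $\sqrt{4n/m}\le\gamma$. These norms lie in $[0,2]$. Hence the second term of $\Delta$ exceeds $2\gamma$ with probability at most $e^{-\gamma^2\ell/8}\le e^{-\alpha\ell}$. This proves (B.2).

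A union bound and (12) now give

$$\mathsf E\max_i\Delta(a^i)\le3\gamma+12DNe^{-\alpha\ell}\le4\gamma. \tag{B.3}$$

*The bias of $v$.* Let $\tilde y_j$ be the projection of $y_j+\sigma W_j$ onto $\mathcal H_0$. Then $v$ is a function of $(R,\tilde y)$. Let $\mathsf Q$ be the law under which $R,\tilde y_1,\dots,\tilde y_\ell$ are independent, $R$ has law $\pi$, and $\tilde y_j$ is Gaussian with covariance $\sigma^2I$ and mean equal to the projection of $d_j$.

Under the true law, given $R$ and the earlier $\tilde y_l$, the vector $\tilde y_j$ is a mixture of translates of this Gaussian. The translations have norm at most $\|\Pi\nu_j+e_j\|_k\le2$. By convexity and the chain rule, the law of $(R,\tilde y)$ has relative entropy at most $2\ell/\sigma^2$ with respect to $\mathsf Q$.

For fixed $\tilde y$, the weights in round $j$ depend only on letters of earlier rounds. Thus (B.2) applies to $v$ under $\mathsf Q$. By (A.1) and $\ell\ge\sigma^2$,

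$$\mathsf P(\Delta(v)>3\gamma)\le\frac{2\ell/\sigma^2+\log2}{\alpha\ell-\log3}\le\frac6{\alpha\sigma^2}\le\frac\gamma{4D}.$$

Therefore

$$\mathsf E\Delta(v)\le4\gamma. \tag{B.4}$$

*Comparison with the best estimator.* Put $G_{ij}=2\langle a^i_j,y_j\rangle_k-\|a^i_j\|_k^2$, so that $|G_{ij}|\le\Gamma$. Define

$$\Psi_j=\log\frac1N\sum_i\exp\Big\{\eta\sum_{l\le j}\big(G_{il}+2\sigma\langle a^i_l,W_l\rangle_k\big)\Big\}.$$

Average over $W_j$ using Jensen's inequality, and then apply Hoeffding's lemma to the weights $w_{ij}$:

$$\mathsf E(\Psi_j-\Psi_{j-1})\le\mathsf E\log\sum_iw_{ij}e^{\eta G_{ij}+8\eta^2\sigma^2}\le\eta\,\mathsf E\sum_iw_{ij}G_{ij}+\eta^2(\Gamma^2/2+8\sigma^2).$$

The gain in each round is concave in $a_j$. Summation therefore gives $\mathsf E\Psi_\ell\le\eta\ell(\mathsf E\hat G(v)+\gamma)$.

Let $i^*$ maximize $G(a^i)$. It is a function of $(R,\nu)$, which is independent of each $W_j$. So $\mathsf E\Psi_\ell\ge\eta\ell\,\mathsf E\hat G(a^{i^*})-\log N$. By (12),

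$$\mathsf E\hat G(v)\ge\mathsf E\hat G(a^{i^*})-2\gamma .$$

By (B.1), (B.3) and (B.4), replacing $\hat G$ by $G$ costs at most $12\gamma$ on each side. Hence $\mathsf EG(v)\ge S-26\gamma$. If all $e_j$ are zero, (B.1) and (B.3) also give $\mathsf E|\hat S-\max_iG(a^i)|\le8\gamma$.

*The case $\tau>0$.* Using independent randomization, construct a word $R'$ with law $\pi$ such that $\mathsf P(R'\ne R)=\tau$. Apply the results above to $R'$, keeping the same $\nu$, $y_j$ and $W_j$. All quantities coincide with the original ones when $R'=R$, and true gains and scores lie in an interval of length 9. The first bound thus changes by at most $18\tau$ and the second by at most $9\tau$. ∎

**Proof of Lemma 3.** Assumption 2 gives $\mathsf E|\mathsf E[\nu(t)\mid\mathcal F_0]|\le2\beta(t)$. Choose $k_0$ with $2k_0^{-1}\int_0^{k_0}\beta\,dt\le\gamma$. This fixes $k$, $D$, $\alpha$, $\sigma$ and $\eta$.

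By Lemma 1, there are lists with error less than $J^*+\gamma/2$, with $L$ arbitrarily large and $L^{-1}\log N$ arbitrarily small. Clip their members to $[-1,1]$ and shorten $L$ to a multiple of $k$. We may then assume that the error is less than $J^*+\gamma$, that (12) holds, and that

$$2\sqrt{2k_0\log(2N)/L}\le\gamma. \tag{B.5}$$

A bounded estimator is a limit in $L^2(dt\times\mathsf P)$ of simple predictable processes with dyadic switching times. Their values may be taken to be continuous functions of finitely many earlier integrals $\int_0^tr\,dt'$ at dyadic times $t$. The letters approximate these integrals uniformly as $h\to0$. We therefore obtain rational step estimators $b^i$ with

$$\mathsf E\min_i\|\nu-b^i\|_L^2\le J^*+\gamma .$$

First center them as in (11), using the true law of $R$. Write $b^i=a^i+\bar b^i$. Let $\bar\nu(t)$ be the conditional mean of $\nu(t)$ given the noise up to the beginning of its cell. Expanding the square gives

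$$\|\nu-a^i\|_L^2\le\|\nu-b^i\|_L^2+2\langle\nu-\bar\nu,\bar b^i\rangle_L+2\langle\bar\nu,\bar b^i\rangle_L-2\langle a^i,\bar b^i\rangle_L .$$

The first and third inner products are averages of $L/k_0$ martingale differences bounded by 2, in the filtrations of $\xi$ and $R$ respectively. For each of them, the expected maximum over $i$ of the modulus is at most the left side of (B.5). For the second product it is at most $\gamma$, by the choice of $k_0$ and $|\bar b^i|\le1$. Thus $\mathsf E\min_i\|\nu-a^i\|_L^2\le J^*+7\gamma$.

Now let a positive rational $\pi$ tend to the true law of $R$. The conditional means in (11) converge on every prefix of positive probability. For $\pi$ close enough, $\tau\le\gamma$ and the error is at most $J^*+8\gamma$. ∎

## APPENDIX C

**Proof of Theorem 1.** The constants $K_3$ and $K_4$ below depend only on $A$, $B$ and $K$. We take $\lambda_s$ nondecreasing.

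*Boundedness and tracking.* In every step $|v|\le2$, and

$$\frac d{dt}Cx=-\kappa\lambda_s(Cx+\nu-v)+CA_cx+\varphi. \tag{C.1}$$

Let $X(t)=\sup_{[0,t]}|x|$. Equations (6) and (C.1) give

$$X(t)\le K_3\big(1+\sup_{[0,t]}|Cx|\big),\qquad\sup_{[0,t]}|Cx|\le|C|K+3+\frac{K_3(1+X(t))}{\lambda_1}.$$

For $\lambda_1\ge2K_3^2$ the state is therefore bounded by a known constant. Since $\dot\nu$ is bounded, on any interval starting at $t_0$ on which $v$ and $\lambda_s$ are constant we have

$$|Cz(t)-v|\le K_4\big(e^{-\lambda_s(t-t_0)/K}+\lambda_s^{-1}\big). \tag{C.2}$$

Only finitely many grid steps occur in epoch $s$. Take $\lambda_s$ so large that the integral of $(Cz-v)^2$ over each unit interval of this epoch is at most $1/s$.

*Identification.* The plant equation gives

$$\kappa\int_{t_0}^{t_0+t}u\,dt'=Cx(t_0+t)-Cx(t_0)-\int_{t_0}^{t_0+t}(CA_cx+\varphi)\,dt'. \tag{C.3}$$

By (6) and (C.2), in Step 1 we have $x(t_l+t)=\varsigma_lx^*(t)+x_l^0(t)+o(1)$. The remainder tends to zero in $L^2[0,1]$, uniformly, as $\lambda_s\to\infty$. The term $x_l^0$ is bounded and is determined by $x(t_l)$ and the noise.

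Put $t_0=t_l$ in (C.3), multiply by $\varsigma_l$ and average over $l$. The terms containing $x_l^0$, $x(t_l)$ and $\varphi$ become averages of bounded martingale differences. Hence $U$ converges in mean square to (16) as $n_s,\lambda_s\to\infty$, uniformly under Assumption 1.

The constant 1 and the components of $\int_0^tx^*dt'$ are linearly independent. Indeed, differentiating a linear relation gives $\vartheta^T\int_0^te^{Ft'}A_2\,dt'+\vartheta_0\equiv0$. Then $\vartheta_0=0$, and $\vartheta=0$ by controllability of $(F,A_2)$. So the estimates of $\kappa$ and $c$ converge in probability, uniformly.

By (C.3), integrals of $u$ within a round are bounded by a known constant. Integration by parts shows that the left side of (9) is continuous in the parameters, uniformly over trajectories. We can thus choose $n_s$ and $\lambda_s$ so that an event $\Omega_s$, determined by Step 1, has the following properties. Its probability is at least $1-1/s$, and on it $\|e_j\|_k\le\gamma_i$ for every design $i\le s$ and every round of the epoch. We also take $n_s$ to be at least $s^4$ times the largest number of words among these designs.

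*Selection.* We use Berbee's coupling lemma (Berbee, 1979) in the following form. Segments of a stationary process that have equal lengths and are separated by gaps $s$ can be coupled with independent copies, so that each segment differs from its copy with probability at most $\beta(s)$. Apply it to the windows of Step 2.

The score computed with $e_j=0$ is a deterministic function of the noise in its window. On $\Omega_s$ it differs from the actual score by at most $4\gamma_i$. For the independent copies, the mean of these scores deviates from its expectation by at most $9s^{-2}$ in $L^1$. The empirical distribution of their words is at expected distance at most $s^{-2}$ from the true law.

Let $\Theta_s$ be the sum of these deviations over $i\le s$, plus nine times the fraction of windows that differ from their copies. Then $\mathsf E\Theta_s\le10/s+9\beta(s)\to0$. By the second claim of Lemma 2, on $\Omega_s$ and for all $i\le s$,

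$$|\hat\tau_i-\tau_i|\le\Theta_s,\qquad|\bar S_i-S_i|\le12(\gamma_i+\tau_i)+\Theta_s .$$

Let $\hat\imath$ be the index selected by (17). On $\Omega_s$, for every $i\le s$,

$$\begin{aligned}S_{\hat\imath}-26(\gamma_{\hat\imath}+\tau_{\hat\imath})&\ge\bar S_{\hat\imath}-40(\gamma_{\hat\imath}+\hat\tau_{\hat\imath})-41\Theta_s\\&\ge S_i-52(\gamma_i+\tau_i)-82\Theta_s .\end{aligned} \tag{C.4}$$

*Compensation.* Let $\mathcal G$ be generated by the noise up to the end of the last window and by the random variables drawn by the algorithm before that time. Given $\mathcal G$, the noise in Step 3 has a law within some total variation distance $\beta_{\mathcal G}$ of its unconditional law. Because of the last pause, $\mathsf E\beta_{\mathcal G}\le\beta(s)$.

The event $\Omega_s$, the selected design and the functions $d_j$ are fixed given $\mathcal G$. On $\Omega_s$, Lemma 2 applies conditionally to every block of Step 3. Conditioning changes $S_{\hat\imath}$ by at most $9\beta_{\mathcal G}$ and $\tau_{\hat\imath}$ by at most $\beta_{\mathcal G}$. Hence

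$$\mathsf E[G(v)\mid\mathcal G]\ge S_{\hat\imath}-26(\gamma_{\hat\imath}+\tau_{\hat\imath})-35\beta_{\mathcal G}. \tag{C.5}$$

Outside $\Omega_s$ we use $G(v)\ge-8$.

Divide Step 3 into segments of length $\bar L_s=L_1\cdots L_s$. Each consists of whole blocks, whichever design is selected. Fix $i$. By (C.4) and (C.5), the expected mean square of $\nu-v$ on every segment is at most

$$\mathsf E\nu(0)^2-S_i+52(\gamma_i+\tau_i)+o(1),\qquad s\to\infty, \tag{C.6}$$

uniformly over the segments.

Choose $T_s$ to be a multiple of $\bar L_s$. Require also that it be at least $s$ times the sum of $\bar L_{s+1}$ and the duration of Steps 1 and 2 in epoch $s+1$. Then the fraction of $[0,T]$ not covered by complete segments tends to zero as $T\to\infty$.

Since $Cx=(v-\nu)+(Cz-v)$, relations (7) and (C.6), the choice of $\lambda_s$ and the boundedness of $x$ yield

$$J\le\mathsf E\nu(0)^2-S_i+52(\gamma_i+\tau_i)\qquad\text{for every }i .$$

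For the design of Lemma 3 the right side is at most $J^*+112\gamma$. Letting $\gamma\to0$ gives $J\le J^*$. ∎

**Proof of Corollary 2.** The bound $J^*\le J_+$ follows directly from (8).

For the lower bound, fix $T$. Add $\mathcal F_{-T}$ and the increments of $W$ before time $-T$ to the condition in (8). This can only decrease the error. Given $\xi$, the law of the increments of $Y/\sigma$ on $[-T,0]$ tends to Wiener measure in total variation as $\sigma\to\infty$, uniformly in $\xi$. Since $\nu$ is bounded, $J^*\ge\mathsf E\,\mathrm{Var}(\nu(0)\mid\mathcal R_0\vee\mathcal F_{-T})$. Now let $T\to\infty$.

Let $\zeta=\Phi_H(p)H\xi$ be the stationary response of the stable proper filter $\Phi_H$. Then $H\zeta=H\xi$ and $B^\perp(\dot\zeta-A\zeta)=0$. The difference $e=\xi-\zeta$ lies in $\ker H$ and satisfies $B^\perp(\dot e-Ae)=r$. On $\ker H$ this is a differential equation with the Hurwitz characteristic polynomial $H\,\mathrm{adj}(pI-A)B$. Since $e$ is bounded on the whole line, $e(0)$ is $\mathcal R_0$-measurable. Hence $J_+\le\mathsf E(C\zeta)^2$. By (7) and stationarity, $\mathsf E(C\zeta)^2=\mathsf E|\zeta|^2$. The last inequality in (18) follows from the spectral representation of $H\xi$. ∎
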